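\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hS}{\hat S}
\newcommand{\mg}{\mathsf{m}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\av}{av}

\title{Replica symmetry breaking in a uniform field\\ for hierarchical and long-range spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the hierarchical Edwards-Anderson model (HEA) in a uniform magnetic field. Its couplings are centered Gaussian variables whose variance decays with the hierarchical distance $r$ as $r^{-2\sigma}$. For every $1/2<\sigma<1$ and every nonzero field, we prove that replica symmetry is broken at sufficiently low temperature, in the sense that the mean thermal variance of the overlap stays bounded away from zero in the thermodynamic limit. This variance vanishes at high temperature, so the model has a de Almeida-Thouless transition. The result also holds for Gaussian spin glasses with variances $r^{-2d\sigma}$ on $d$-dimensional boxes whose side is a power of two. Low-temperature overlap fluctuations were recently established in zero field and in a centered Gaussian random field, and the uniform field was left as an open problem. The proof uses a recursive inequality that builds a collective thermal mode on larger and larger blocks. It then uses an approximate conservation law, obtained by perturbing the model while holding fixed the disorder-averaged law of the spins.
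\end{abstract}

\section{Introduction}

A distinctive prediction of the mean-field theory of spin glasses is a phase transition in a uniform magnetic field \cite{AT}. Below the de Almeida-Thouless line the overlap between two replicas fluctuates \cite{Parisi}, although the field leaves no symmetry to be broken. For the Sherrington-Kirkpatrick model, the replica-symmetry-breaking (RSB) expression for the free energy is a theorem \cite{Guerra,Talagrand}, and so is the failure of the replica-symmetric expression below that line \cite{Toninelli}. For interactions that decay with distance the question has long been disputed, since in the droplet theory any field destroys the spin-glass phase \cite{FH}.

Two standard models for this question are the power-law chain \cite{KAS} and the hierarchical Edwards-Anderson model (HEA) \cite{FJP}, which is built on Dyson's lattice \cite{Dyson}. Castellana, Barra and Guerra \cite{CBG} proved the existence of the thermodynamic limit of the HEA and RSB bounds for its free energy. The remainder in their bounds consists of the order-parameter fluctuations (OPF) of the blocks, and they left the control of these fluctuations open. Recently, building on \cite{OneD}, Franz, Parisi and Ricci-Tersenghi \cite{FPR} proved that OPF survive the thermodynamic limit at low temperature, in both models and for all $1/2<\sigma<1$, provided that the field is zero or a centered Gaussian random field. They ask whether the random field can be replaced with a uniform one.

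The two kinds of field differ in an essential way. With a centered Gaussian field, gauge transformations map any spin configuration to any other and preserve the Gaussian law of the disorder. This symmetry underlies the concavity of the free energy in the variances, which is used in \cite{FPR} to lock the overlap of a block to that of the whole system. With a uniform field, the disorder-averaged law of the spins is an unknown interacting measure. It might exhibit phase coexistence, and then blocks with different spin patterns would have different overlaps. In mean-field models the configurations can be made equivalent again by fixing the magnetization \cite{BM}, but on a lattice this is not enough.

In this paper we prove that OPF survive in a uniform field of any given nonzero strength, for all $1/2<\sigma<1$, when the temperature is low enough. The proof applies to independent centered Gaussian couplings on $2^n$ sites whose variances are uniformly summable and dominate a multiple of those of the HEA. It therefore covers power-law models in every dimension.

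The argument has two parts. In Section \ref{sec:finite} we show that blocks whose size is any fixed power of the inverse temperature $\beta$ carry a collective thermal mode. We take from \cite{FPR} the use of marked pairs of spins and the plan of showing, scale by scale, that marks occur in groups. The recursive inequality by which we do this is different. In Section \ref{sec:limit} we carry these fluctuations to infinite volume. We add weak fields indexed by a Ruelle cascade \cite{Ruelle}, which synchronize the block overlaps as in \cite{Panchenko,Mourrat}. To quantify this we use the log-concavity of the disorder given a sampled configuration, a method of several recent works, see \cite{BM,Large,Local} and the references there. Two new ingredients replace the gauge symmetry. A counterterm keeps the averaged law of the spins exactly fixed under every perturbation. Moreover, we measure OPF by a linear functional of the overlap, and we show that it is almost conserved from one scale to the next even when the blocks are not alike.

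\section{Hierarchical Edwards-Anderson Model in a Uniform Field}\label{sec:model}

Consider $N=2^n$ Ising spins $S_i=\pm1$. A \emph{block} of level $l$ is one of the $2^{n-l}$ consecutive intervals of length $2^l$ that partition $\{1,\dots,N\}$. Blocks of level one are called \emph{pairs}. In the HEA of \cite{CBG}, each block $B$ contributes an independent centered Gaussian coupling of variance $|B|^{-2\sigma}$ between any two of its spins. We work in a wider class.

\begin{defn}\label{def:model}
Let $1/2<\sigma<1$ and $a,V>0$. An admissible model is a sequence of Hamiltonians
\[
H_n[S]=-\sum_{i<j}J_{ij}S_iS_j-h\sum_iS_i,
\]
where $h$ is a number and the $J_{ij}$ are independent centered Gaussian variables, whose variances $v_{ij}=v_{ji}$ satisfy
\begin{equation}\label{eq:adm}
v_{ij}\ge a\sum_{B\ni i,j}|B|^{-2\sigma},\qquad \sum_{j\ne i}v_{ij}\le V .
\end{equation}
\end{defn}

The HEA has $a=1$, equality in the first condition, and $V=\sum_{l\ge1}(2^l-1)2^{-2l\sigma}$. The chain and the ring with variance $r^{-2\sigma}$ at distance $r$ are admissible. So is a box in $\mathbb Z^d$ with variance $r^{-2d\sigma}$ and side a power of two: bisecting it cyclically along the axes produces blocks of diameter $O(|B|^{1/d})$.

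We write $\Omega$ for the Gibbs average at inverse temperature $\beta$ over independent replicas $S^1,S^2,\dots$, and $\E$ for the expectation over all random variables, including sampled replicas. Let $R_{12}=N^{-1}\sum_iS^1_iS^2_i$. We measure OPF by the mean thermal variance
\[
\cV_n=\E\big[\Omega(R_{12}^2)-\Omega(R_{12})^2\big].
\]
For a block $B$ we introduce the unit vector $\hS_B=|B|^{-1/2}(S_i)_{i\in B}$, extended by zero when needed, and the overlap $R_B=\hS^1_B\cdot\hS^2_B$. The thermal covariance matrix of $\hS_B$ is $C_B$. The symbol $|\cdot|$ also denotes the Euclidean norm of a vector and the Hilbert-Schmidt norm of a matrix, and $\av$ denotes an arithmetic mean. Constants $C$ may change from line to line. They do not depend on $n$ or on $\beta$.

We first dispose of high temperatures. A similar statement for a centered Gaussian field is in \cite[Theorem 2]{FPR}.

\begin{thm}[High-temperature bound]\label{thm:high}
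For an admissible model with $\beta^2V<1$ and any $h$, one has $\cV_n\le3(1-\beta^2V)^{-1/2}N^{-1/2}$.
\end{thm}

\begin{proof}
For a set $\Lambda$ of sites, let $r^\Lambda_{ij}$ be the supremum of $\E[\Cov_\Omega(S_i,S_j)^2]$ in the model restricted to $\Lambda$, over all deterministic site-dependent fields. For $i\neq j$,
\[
\Cov_\Omega(S_i,S_j)=\big(1-\Omega(S_i)^2\big)\,\frac{F(J_{i\cdot})-F(-J_{i\cdot})}2,
\]
where $F(J_{i\cdot})$ is the magnetization at $j$ of the system on $\Lambda\setminus\{i\}$ with additional fields $J_{il}$. Given the other couplings, the second moment of the odd part of $F$ is at most the variance of $F$. The Gaussian Poincar\'e inequality thus gives $r^\Lambda_{ij}\le\beta^2\sum_lv_{il}\,r^{\Lambda\setminus\{i\}}_{lj}$. Since $r^\Lambda_{ii}\le1$, induction on $|\Lambda|$ yields $\sum_jr^\Lambda_{ij}\le(1-\beta^2V)^{-1}$. Finally, if $B$ is the whole system, the thermal variance of $R_{12}$ equals $|C_B|^2+2\,\Omega(\hS_B)\cdot C_B\,\Omega(\hS_B)\le3|C_B|$.
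\end{proof}

Our main result is that this behavior does not persist at low temperature. By symmetry we may take $h>0$.

\begin{thm}[Replica symmetry breaking in a uniform field]\label{thm:main}
Let $1/2<\sigma<1$ and $a,V,h_0>0$. There are $\beta_0<\infty$ and $c>0$, depending only on these four numbers, such that for every admissible model with $0<h\le h_0$ and every $\beta\ge\beta_0$,
\[
\liminf_{n\to\infty}\cV_n\ge c\,\beta^{-4}.
\]
\end{thm}

The proof is completed in Section \ref{sec:limit}. From now on $\beta\ge1$. The value of the field enters only through the next lemma. As in \cite{FPR}, a pair $B=\{i,j\}$ is \emph{marked} if $S^1_iS^1_j\ne S^2_iS^2_j$. Let $p_B$ be the Gibbs probability of this event, and let $\mg(S)=N^{-1}\sum_iS_i$.

\begin{lem}\label{lem:field}
Consider an admissible model with $0<h\le h_0$.

(a) There is $c_1=c_1(a,V,h_0)>0$ such that $\E[p_B]\ge2c_1/\beta$ for every pair $B$.

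(b) There is $\mu=\mu(\beta,h,V)>0$ such that $\E[\Omega(\mg\le\mu)]\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
(a) We have
\begin{equation}\label{eq:p}
p_B=\tfrac12\cosh^{-2}(\beta J_{ij}+\theta),
\end{equation}
where $\theta=\frac12\log(Z_+/Z_-)$, and $Z_\pm$ are the partition functions at $J_{ij}=0$ restricted to $S_iS_j=\pm1$. Removing the field at $i$ changes $\theta$ by at most $\beta h$. After this removal, $\theta$ is odd in the couplings at $i$ and its partial derivatives are bounded by $\beta$. Its second moment is then at most $\beta^2V$ by the Poincar\'e inequality. Hence $|\theta|\le\beta(h_0+\sqrt{2V})$ with probability at least $1/2$. Since $J_{ij}$ is independent of $\theta$ and $a/4\le v_{ij}\le V$, the probability that $|\beta J_{ij}+\theta|\le1$ is at least a constant times $1/\beta$.

(b) Let $Z(t)$ be the partition function in the field $t\ge0$. By the same argument, $\Omega(S_i)=\tanh(\beta t+\theta_i)$, where $\theta_i$ is symmetric and $\E[\theta_i^2]\le\beta^2V$. Therefore
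\[
\E[\Omega(S_i)]=\E\,\frac{\sinh2\beta t}{\cosh2\beta t+\cosh2\theta_i}\ge\frac12\,\frac{\sinh2\beta t}{\cosh2\beta t+\cosh(2\beta\sqrt{2V})}.
\]
Integrating in $t$ gives $\E\log Z(h)-\E\log Z(0)\ge3\mu\beta hN$, with $\mu>0$ independent of $n$. Both logarithms have variance at most $\beta^2VN$. Thus $\Omega(\mg\le\mu)\le e^{\mu\beta hN}Z(0)/Z(h)$ tends to zero in probability.
\end{proof}

\section{Fluctuations in Finite Blocks}\label{sec:finite}

By \eqref{eq:adm}, we may realize $\beta\sum_{i<j}J_{ij}S_iS_j$, up to a term independent of $S$, as
\begin{equation}\label{eq:U}
U(S)=\sum_{|B|\ge2}\lambda_B\sum_{i,j\in B}J^B_{ij}S_iS_j+\sum_{i<j}\lambda_{ij}J'_{ij}S_iS_j,\qquad\lambda_B=\beta\sqrt{a/2}\,|B|^{-\sigma}.
\end{equation}
Here $\lambda_{ij}\ge0$, and the variables $J^B_{ij}$, $J'_{ij}$ form a standard Gaussian vector $g_0$. We set
\[
\kappa=1-\sigma,\qquad b_B=\lambda_B^2|B|^2=\tfrac a2\,\beta^2|B|^{2\kappa}.
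\]
The results of this section will be applied to perturbed systems, so we allow an arbitrary a priori weight on the spins.

\begin{defn}
A weighted model is a Gibbs measure proportional to $\omega(S)e^{U(S)}$, where $\omega$ is a positive random function independent of $g_0$.
\end{defn}

The original model has the deterministic weight $\omega(S)=\exp(\beta h\sum_iS_i)$.

We call a law $P$ on $\mathbb R^d$ \emph{strongly log-concave} if its density is proportional to $e^{-|g|^2/2-\Phi(g)}$ with $\Phi$ convex. The Brascamp-Lieb inequality \cite{BL} gives
\begin{equation}\label{eq:BL}
\Var_P(v\cdot g)\le|v|^2 .
\end{equation}
Applying \eqref{eq:BL} to the exponential tilts of $P$ shows that $\E_Pe^{v\cdot(g-\E_Pg)}\le e^{|v|^2/2}$. By the variational formula for the relative entropy, every law $P'$ then satisfies
\begin{equation}\label{eq:T1}
|\E_{P'}g-\E_Pg|^2\le2\KL(P'\,|\,P).
\end{equation}

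The next lemma is a conditional form of the Ghirlanda-Guerra identities \cite{GG}. A related use of \eqref{eq:BL} appears in \cite{Local}. What matters here is that the test vectors may be arbitrary functions of the earlier replicas. Let $\cR_r$ be the sigma-algebra generated by $\omega,S^1,\dots,S^r$.

\begin{lem}\label{lem:GG}
In a weighted model, let $A$ be a block with $|A|\ge2$, let $1\le r<r'$, and let $u,u'\in\mathbb R^A$ be bounded and $\cR_r$-measurable. Set $Y^\ell=(u\cdot S^\ell)(u'\cdot S^\ell)$ and
\[
\Delta=r'\,\E[Y^{r'+1}|\cR_{r'}]-r\,\E[Y^{r+1}|\cR_r]-\sum_{\ell=r+1}^{r'}Y^\ell .
\]
Then $\E[\Delta^2|\cR_r]\le|u|^2|u'|^2/\lambda_A^2$.
\end{lem}

\begin{proof}
Given $\cR_t$, the density of $g_0$ is proportional to
\[
\exp\Big(-\tfrac12|g_0|^2+\sum_{\ell\le t}U(S^\ell)-t\log Z\Big),\qquad Z=\sum_S\omega(S)e^{U(S)},
\]
which is strongly log-concave. The gradient of a log-density has mean zero. Hence, for $t\ge r$,
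\[
\E[u\cdot J^Au'|\cR_t]=\lambda_A\Big(\sum_{\ell\le t}Y^\ell-t\,\E[Y^{t+1}|\cR_t]\Big).
\]
So $-\lambda_A\Delta$ is the increment of this martingale between $t=r$ and $t=r'$. Its conditional second moment is at most $\Var(u\cdot J^Au'|\cR_r)$, and \eqref{eq:BL} concludes the proof.
\end{proof}

We now construct, recursively, a direction in which a large block has large thermal fluctuations.

\begin{thm}[Finite-block bound]\label{thm:finite}
Let $c_1>0$ and $P\ge1$. There are $c_2>0$ and $\beta_1<\infty$, depending only on $\sigma,a,c_1,P$, with the following property. In a weighted model with $\beta\ge\beta_1$, let $W$ be a block with $\beta\le|W|\le\beta^P$, and suppose that the mean of $\E[p_B]$ over the pairs $B\subset W$ is at least $c_1/\beta$. Then
\[
\E|C_W|\ge c_2/\beta .
\]
\end{thm}

\begin{proof}
Let $D$ be the union of the marked pairs of $W$. Put $Z_B=|D\cap B|$ for $B\subset W$, and $\bar Z=\E[Z_W]$. By assumption $\bar Z\ge c_1|W|/\beta$. Define the levels
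\[
l_0=1,\qquad l_1=\lfloor\log_2\beta\rfloor,\qquad l_{i+1}=\min\Big\{\Big\lfloor\frac{1+\sigma}{2\sigma}\,l_i\Big\rfloor,\ \log_2|W|\Big\}\quad(i\ge1).
\]
Since $\sigma<1$, for large $\beta$ they reach $\log_2|W|$ in a number of steps bounded in terms of $\sigma$ and $P$. We stop there.

To each block $B\subset W$ of level $l_i$ we attach an $\cR_{i+2}$-measurable vector $u_B$, supported on $D\cap B$ and with entries in $[-1,1]$. We write
\[
\xi_B(S)=\frac{u_B\cdot S}{\sqrt{Z_B}},\qquad\xi^\ell_B=\xi_B(S^\ell),
\]
so that $|\xi_B|\le\sqrt{Z_B}$. All ratios with a vanishing denominator are read as zero. For a pair, $u_B$ is the restriction of $S^1$ to $D\cap B$. For a block $A$ of level $l_{i+1}$, made of $L$ blocks $B$ of level $l_i$, we put $r=i+2$ and
\[
u_A=\sum_{B\subset A}\frac{\xi_B^{r+1}}{\sqrt{Z_B}}\,u_B .
\]
This vector has the required properties. With $\xi^\ell=(\xi^\ell_B)_{B\subset A}\in\mathbb R^L$ we have $u_A\cdot S^\ell=\xi^{r+1}\cdot\xi^\ell$. Let $t_B$ be the thermal variance of $\xi_B(S)$ at fixed $u_B$ and $Z_B$, and set
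\[
\tau_i=\bar Z^{-1}\sum_{B\subset W\text{ of level }l_i}\E[t_B].
\]

We first bound $\tau_0$. On a marked pair $B=\{j,j'\}$, $|\xi_B(S)|$ equals $\sqrt2$ or $0$ according to whether or not $S_jS_{j'}=S^1_jS^1_{j'}$. Hence $t_B\ge p_B$ on a marked pair, and $\E[t_B]\ge\E[p_B^2]$. Formula \eqref{eq:p} holds in a weighted model with some $\theta$ independent of the coupling of the pair, so $\E\sqrt{p_B}\le C/\beta$. By H\"older's inequality,
\[
\av_B\E[p_B^2]\ge\frac{(\av_B\E[p_B])^3}{(\av_B\E\sqrt{p_B})^2}\ge\frac{c_1^2}{C^2}\,\av_B\E[p_B].
\]
Thus $\tau_0\ge c_1^2/(2C^2)$.

For the recursive step, apply Lemma \ref{lem:GG} in $A$, with $r'=r+2$, to any two of the vectors $u_B/\sqrt{Z_B}$. These have norm at most one. We obtain an identity between $L\times L$ matrices,
\[
(r+2)\,\E[\xi^{r+3}\otimes\xi^{r+3}|\cR_{r+2}]=r\,\E[\xi^{r+1}\otimes\xi^{r+1}|\cR_r]+\xi^{r+1}\otimes\xi^{r+1}+\xi^{r+2}\otimes\xi^{r+2}+\Delta,
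\]
where $\E[\,|\Delta_{BB'}|\mid\cR_r]\le1/\lambda_A$. Evaluate both sides as quadratic forms on $d=\xi^{r+1}-\xi^{r+2}$. The first term on the right is nonnegative. The next two give at least $|d|^4/2$, because $d\cdot\xi^{r+1}-d\cdot\xi^{r+2}=|d|^2$. Since $|d_B|\le2\sqrt{Z_B}$, we get
\begin{equation}\label{eq:step}
(r+2)\,\E[(d\cdot\xi^{r+3})^2|\cR_r]\ge\frac12\,\E[\,|d|^4|\cR_r]-\frac4{\lambda_A}\Big(\sum_{B\subset A}\sqrt{Z_B}\Big)^2 .
\end{equation}
Replicas $r+1$, $r+2$, $r+3$ are exchangeable given $\cR_r$. Therefore
\[
\E[(d\cdot\xi^{r+3})^2|\cR_r]=2Z_A\,\E[t_A|\cR_r],\qquad\E|d|^2=2\sum_{B\subset A}\E[t_B].
\]
At most $\min(L,Z_A)$ of the numbers $Z_B$ are nonzero, so $(\sum_B\sqrt{Z_B})^2\le Z_A\min(L,Z_A)$. Divide \eqref{eq:step} by $2Z_A\bar Z$, take expectations and sum over $A$. The Cauchy-Schwarz inequality gives $\sum_A\E[|d|^4/Z_A]\ge(\sum_A\E|d|^2)^2/\bar Z$, whence
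\[
(i+4)\,\tau_{i+1}\ge\tau_i^2-\frac2{\bar Z}\sum_A\frac{\E[\min(L,Z_A)]}{\lambda_A}.
\]
For $i=0$ we bound the minimum by $Z_A$, and the last term is at most $C\beta^{-\kappa}$. For $i\ge1$ we bound it by $L$ and use $\sum_AL=2^{-l_i}|W|\le2^{-l_i}\beta\bar Z/c_1$. The last term is then at most $C2^{\sigma l_{i+1}-l_i}\le C2^{-\kappa l_i/2}$. In both cases
\[
(i+4)\,\tau_{i+1}\ge\tau_i^2-C\beta^{-\kappa/2}.
\]
The number of steps is bounded, so for large $\beta$ the last $\tau_i$, which equals $\E[t_W]/\bar Z$, is bounded below by a positive constant. Since $|u_W|^2\le Z_W$, we have $t_W\le|W|\,|C_W|$, and the theorem follows.
\end{proof}

Each step of this recursion squares the constant. It reaches blocks of size $\beta^P$ for any fixed $P$, but it cannot be continued to infinite volume at fixed $\beta$. For that we need a recursion whose losses are summable.

\section{Fluctuations in the Thermodynamic Limit}\label{sec:limit}

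Fix an admissible model, and let $\pi(S)$ be the disorder average of the Gibbs probability of $S$. We perturb a family $\cP$ of blocks with Gaussian fields organized in $N$ levels, as in the RSB interpolation of \cite{Guerra,CBG}. Put $m_k=k/N$ and
\[
s_A=|A|^{\kappa}.
\]
For $1\le k\le N-1$ let $g_k=(g^A_k)_{A\in\cP}$, with $g_k^A\in\mathbb R^A$, be independent standard Gaussian vectors. Let $\E_k$ be the Gaussian integral over $g_k$, and let $\cF_k$ be generated by $g_0,\dots,g_k$. Given a deterministic function $f$ of the spins, set
\begin{align*}
X_N&=f(S)+U(S)+\sum_{A\in\cP}\sqrt{s_A/N}\,\sum_{k=1}^{N-1}g^A_k\cdot\hS_A,\\
X_{N-1}&=\log\sum_Se^{X_N},\qquad X_{k-1}=\frac1{m_k}\log\E_ke^{m_kX_k}\quad(1\le k\le N-1).
\end{align*}
Each $X_k$ is convex in the Gaussian variables and in $f$, and has bounded derivatives of all positive orders. Define a law $Q$ as follows. Draw $g_0$ from the standard Gaussian law. Then draw each $g_k$, given $\cF_{k-1}$, with density $e^{m_k(X_k-X_{k-1})}$ with respect to the standard Gaussian law. Finally draw $S$ with probability $e^{X_N-X_{N-1}}$. With $g=(g_0,\dots,g_{N-1})$, the joint density is proportional to
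\begin{equation}\label{eq:density}
\exp\Big(-\frac12|g|^2+X_N-\frac1N\sum_{k=0}^{N-1}X_k\Big).
\end{equation}
In particular, the law of $g$ given $S$ is strongly log-concave. The derivative of $X_k$ with respect to $f$, or to $g_i$ with $i\le k$, is the $Q$-conditional expectation given $\cF_k$ of the same derivative of $X_N$.

The convex function
\[
\Psi(f)=\E[X_0]-\sum_S\pi(S)f(S)
\]
is invariant under adding constants to $f$. It has a minimizer, because $\E[X_0]\ge\max f$ and $\pi$ has full support. Its gradient is the difference between the law of $S$ under $Q$ and $\pi$.

\begin{defn}\label{def:pert}
The perturbed model $Q_\cP$ is the law $Q$ with $f$ a minimizer of $\Psi$, so that $S$ has law $\pi$. Its two-replica law $\nu_\cP$ is obtained by drawing $k$ uniformly from $\{0,\dots,N-1\}$, then $g_0,\dots,g_k$ from $Q_\cP$, and then $S^1,S^2$ independently from $Q_\cP(\cdot|\cF_k)$.
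\end{defn}

The counterterm $f$ plays the role of a Schr\"odinger potential in entropic optimal transport \cite{Leonard}. For $\cP=\emptyset$ we take $f=\beta h\sum_iS_i$, which gives the original model. We use the symbols $Q$ and $\nu$ also for expectations, and we drop the subscript when it is clear. Under $\nu$, the variable $k$ is independent of $S^1$.

We need one standard fact about Ruelle cascades \cite[Section 14.3]{TalagrandBook}. Let $(w_\alpha)$ be the cascade weights with parameters $m_1<\dots<m_{N-1}$, and attach an independent copy of $g_k$ to each vertex of depth $k$ of the tree. Give $(S,\alpha)$ a Gibbs weight proportional to $w_\alpha e^{X_N}$, with the fields read along the path to $\alpha$. Then the averaged law of two spin replicas is their law under $\nu$. After summing over $\alpha$, this says that \emph{the law of $(S^1,S^2)$ under $\nu_\cP$ is the two-replica law of a weighted model.}

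For a block $B$ we define two functions of $S$,
\[
\Gamma_B=\nu(\hS^2_B\otimes\hS^2_B\mid S^1=S),\qquad\rho_B(k)=\nu(R_B\mid S^1=S,\,k),
\]
and we call $\rho_B$ the \emph{profile} of $B$. Expectations of such functions are always taken under $\pi$, whatever $\cP$ is. This is what allows us to compare different perturbations.

Let $M_k=Q(\hS_B|\cF_k)$ and $y_k=\hS_B\cdot M_k$, so that $\rho_B(k)=Q(y_k|S)$. Since $M_k$ is a martingale, $q_k=\E[\rho_B(k)]=Q(|M_k|^2)$ is nondecreasing with values in $[0,1]$, and
\begin{equation}\label{eq:slow}
\E\big[(\rho_B(k)-\rho_B(k'))^2\big]\le Q\big((y_k-y_{k'})^2\big)\le|q_k-q_{k'}| .
\end{equation}
For sequences indexed by $0\le k\le N-1$ we write $\langle x,x'\rangle=\av_kx_kx'_k$, $\|x\|^2=\langle x,x\rangle$ and $I_ix=N^{-1}\sum_{k\ge i}x_k$. The gradient in $g$ of the logarithm of \eqref{eq:density} has conditional mean zero. This gives
\begin{align}
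Q(J^A|S)&=\sqrt{b_A}\,\big(\hS_A\otimes\hS_A-\Gamma_A\big)&&(|A|\ge2),\label{eq:meanJ}\\
Q(g^A_i\cdot\hS_B|S)&=\sqrt{\frac{s_A|B|}{N|A|}}\,\big(1-I_i\rho_B\big)&&(B\subset A\in\cP,\ 1\le i\le N-1).\label{eq:meang}
\end{align}
These conditional means are stable under the addition of a block to $\cP$.

\begin{lem}\label{lem:stab}
Let $B\notin\cP$, $Q=Q_\cP$ and $Q'=Q_{\cP\cup\{B\}}$, and let $g$ be the Gaussian variables of $Q$. Then
\begin{equation}\label{eq:stab}
\E\big|Q'(g|S)-Q(g|S)\big|^2\le2s_B .
\end{equation}
In particular, with primes referring to $Q'$,
\begin{equation}\label{eq:stabG}
\sum_{|A|\ge2}b_A\,\E|\Gamma'_A-\Gamma_A|^2\le2s_B .
\end{equation}
\end{lem}

\begin{proof}
Let $\bar Q$ be the law of $(g,S)$ under $Q'$. For $P=\bar Q$ or $P=Q'$, and $1\le k\le N-1$, let $K_k(P)$ be the mean relative entropy of the conditional law of the variables of level $k$, given the lower levels, with respect to the standard Gaussian law. Let $K_N(P)$ be minus the conditional entropy of $S$ given all the Gaussian variables of $P$. By convexity and monotonicity of the relative entropy, $K_k(\bar Q)\le K_k(Q')$ for all $k$. Also, $K_k(Q')=m_kQ'(X'_k-X'_{k-1})$.

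The mean relative entropy of the $k$-th conditional law of $\bar Q$ with respect to that of $Q$ is $K_k(\bar Q)-m_kQ'(X_k-X_{k-1})$, and it is nonnegative. The vector $g_0$ is standard under both laws. The chain rule and $m_k\le1$ give
\begin{align*}
\KL(\bar Q\,|\,Q)&\le\sum_{k=1}^N\Big(\frac{K_k(Q')}{m_k}-Q'(X_k-X_{k-1})\Big)\\
&=Q'(X'_N-X_N)+\E[X_0]-\E[X'_0]\\
&=\sqrt{s_B/N}\,\sum_{k=1}^{N-1}Q'(g^B_k\cdot\hS_B)+\Psi(f)-\Psi'(f').
\end{align*}
The first term is at most $s_B$, by \eqref{eq:meang} and $q_k\ge0$. The quantity $\E[X'_0]$ is an even convex function of the amplitude of the new field, so $\Psi'(f')\ge\Psi(f')\ge\Psi(f)$. Hence $\KL(\bar Q|Q)\le s_B$.

Both laws have the spin marginal $\pi$, so $\KL(\bar Q|Q)$ is the $\pi$-average of the relative entropy of the laws of $g$ given $S$. Now \eqref{eq:T1} gives \eqref{eq:stab}, and \eqref{eq:meanJ} gives \eqref{eq:stabG}.
\end{proof}

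Equation \eqref{eq:meang} involves only the tail sums of a profile. The following elementary estimate recovers the profile itself.

\begin{lem}\label{lem:interp}
Let $x$ be a random sequence with $|x_k|\le2$ and $\E[(x_k-x_{k'})^2]\le|\tilde q_k-\tilde q_{k'}|$, where $\tilde q$ is nondecreasing with values in $[0,4]$. If $\varepsilon=N^{-1}\sum_{i=1}^{N-1}\E[(I_ix)^2]$, then
\[
\E\|x\|^2\le C(\varepsilon^{1/3}+N^{-1}).
\]
\end{lem}

\begin{proof}
Let $1\le t\le N$ be an integer. For $1\le i\le N-t$, the number $(N/t)(I_ix-I_{i+t}x)$ is the mean of $x_i,\dots,x_{i+t-1}$. Its mean square distance from $x_i$ is at most $\tilde q_{i+t-1}-\tilde q_i$. Sum over $i$, and use $|x_i|\le2$ for the $t$ remaining indices. This gives $\E\|x\|^2\le C(t/N+\varepsilon N^2/t^2)$. Choose $t$ in $\{1,\dots,N\}$ closest to $N\varepsilon^{1/3}$.
\end{proof}

By \eqref{eq:slow}, the lemma applies to $y-\rho_B$, and to the difference of the profiles of one block in two perturbed models. We next show that, inside a perturbed block, the overlap is essentially determined by $S^1$ and $k$. The proof follows the log-concavity method presented in \cite[Section 5]{BM}, except that we do not remove the conditioning on the configuration.

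\begin{lem}\label{lem:sync}
Let $B\subset A\in\cP$ and $s=s_A|B|/|A|\ge1$. Then
\[
\nu\big((R_B-\rho_B(k))^2\big)\le Cs^{-1/6},
\]
where $\rho_B$ is evaluated at $S^1$.
\end{lem}

\begin{proof}
Note that $s\le N$, and put $\eta=s/N$. Let $\gamma_i$ be the restriction of $g_i^A$ to $B$. It enters $X_N$ through $\sqrt\eta\,\gamma_i\cdot\hS_B$. Let $D_k$ be the Hessian of $X_k$ at $x=0$ when $x\cdot\hS_B$ is added to $f$. Let $C_k=\Cov_Q(\hS_B|\cF_k)$. Differentiating the recursion gives $D_{N-1}=C_{N-1}$ and
\begin{equation}\label{eq:hess}
D_{k-1}=Q(D_k|\cF_{k-1})+m_k\Cov_Q(M_k|\cF_{k-1}).
\end{equation}
It follows that $m_{k+1}C_k\le D_k\le C_k$ as quadratic forms. Also, $\tr C_k\le1$.

We first show that these matrices are small on average. For $1\le k\le N-1$, let $z=\gamma_k-m_k\sqrt\eta\,M_k$. Integration by parts gives $Q(zF|\cF_{k-1})=Q(\nabla_{\gamma_k}F|\cF_{k-1})$ for smooth Lipschitz $\cF_k$-measurable $F$. So, given $\cF_{k-1}$, the vector $z$ is centered, its covariance is $1-m_k\eta\,Q(D_k|\cF_{k-1})\le1$, and its covariance with $M_k$ is $\sqrt\eta\,Q(D_k|\cF_{k-1})$. Applying the Cauchy-Schwarz inequality to each component of $M_k$,
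\[
\eta\,|Q(D_k|\cF_{k-1})|^2\le\tr\Cov_Q(M_k|\cF_{k-1}).
\]
The expectations of the right-hand side sum to at most one. With \eqref{eq:hess} this yields
\begin{equation}\label{eq:D}
\av_kQ(|D_k|)\le s^{-1/2}+2/N\le3s^{-1/2}.
\end{equation}
Treating separately the indices with $m_{k+1}<s^{-1/4}$, we find $\av_kQ(|C_k|)\le4s^{-1/4}$. Given $k$, $\cF_k$ and $S^1$, the overlap $R_B$ has mean $y_k$ and variance at most $|C_k|$. Hence
\begin{equation}\label{eq:Ry}
\nu\big((R_B-y_k)^2\big)\le4s^{-1/4}.
\end{equation}

It remains to compare $y$ with $\rho_B$. Condition on $S$ and fix $1\le i\le N-1$. Choose an interval $T\subset\{1,\dots,N-1\}$ that contains $i$ and has $t=\lceil Ns^{-1/3}/2\rceil$ elements. Let $v$ be the vector whose $\gamma_j$-component is $\hS_B/(t\sqrt\eta)$ for $j\in T$, and whose other components vanish. Then $|v|^2=1/(t\eta)\le2s^{-2/3}$. The derivative along $v$ of the logarithm of \eqref{eq:density} is
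\[
\Xi=1-v\cdot g-\av_{j\in T}I_jy .
\]
Another integration by parts gives
\[
Q(\Xi^2|S)=-Q(\partial_v\Xi|S)\le|v|^2+\av_kQ(\,|D_k|\mid S).
\]
By \eqref{eq:BL}, $\Var_Q(v\cdot g|S)\le|v|^2$. Together with \eqref{eq:D}, these bounds show that $\E\Var_Q(\av_{j\in T}I_jy\,|\,S)\le Cs^{-1/2}$. Since $|I_iy-I_jy|\le t/N\le2s^{-1/3}$ for $j\in T$, we conclude that $Q\big((I_i(y-\rho_B))^2\big)\le Cs^{-1/2}$. Lemma \ref{lem:interp} gives $Q(\|y-\rho_B\|^2)\le Cs^{-1/6}$, and \eqref{eq:Ry} completes the proof.
\end{proof}

Different blocks may have different profiles, and averaging them may reduce the variance of the overlap. We therefore use a linear measure of OPF. With $e_k=(2k+1)/N-1$, set
\begin{equation}\label{eq:G}
\cG(\cP,B)=\nu_\cP(e_kR_B)=\E\langle e,\rho_B\rangle=\frac12\av_{k,k'}|q_k-q_{k'}|\ge0 .
\end{equation}
The last equality holds because $q$ is nondecreasing. This quantity barely changes when we pass to a smaller block and perturb it with a field that is stronger per site.

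\begin{thm}[Approximate conservation law]\label{thm:cons}
Let $\zeta=\kappa^2/384$. Let $A\in\cP$ be the union of $L$ blocks $B\notin\cP$ of equal size, with $|A|^{\kappa/8}\le L\le|A|^{\kappa/4}$. Then
\[
\Big|\cG(\cP,A)-\av_{B}\cG(\cP\cup\{B\},B)\Big|\le C|A|^{-\zeta}.
\]
\end{thm}

\begin{proof}
Put $\delta=|A|^{-\kappa^2/48}$. Below, $B$ and $B'$ range over the $L$ blocks. We write $\rho_{B'}$ for the profiles in $Q_\cP$, and $\rho^{(B)}_{B'}$ for those in $Q_{\cP\cup\{B\}}$.

Lemma \ref{lem:sync} applies to every $B'$ in both models, with $s=s_A/L\ge|A|^{3\kappa/4}$. Thus, in either model, the scalar product of the profiles of $B$ and $B'$ is within $C\delta$, in $L^1(\pi)$, of
\[
\nu(R_BR_{B'}|S^1=S)=L\,\hS_B\cdot\Gamma_A\hS_{B'} .
\]
By \eqref{eq:stabG}, the last quantity differs between the two models by at most $L(2s_B/b_A)^{1/2}\le C|A|^{-\kappa/4}$ in $L^1(\pi)$. Therefore, for all $B$ and $B'$, including $B'=B$,
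\begin{equation}\label{eq:gram}
\E\big|\langle\rho^{(B)}_B,\rho^{(B)}_{B'}\rangle-\langle\rho_B,\rho_{B'}\rangle\big|\le C\delta .
\end{equation}

The vectors $\hS_{B'}$ are orthonormal. So \eqref{eq:stab} and \eqref{eq:meang} give, for each $B$,
\[
\av_{B'}\frac1N\sum_{i=1}^{N-1}\E\Big[\big(I_i(\rho^{(B)}_{B'}-\rho_{B'})\big)^2\Big]\le\frac{2s_B}{s_A}=2L^{-\kappa}\le2\delta^6 .
\]
By Lemma \ref{lem:interp} and Jensen's inequality, $\av_{B'}\E\|\rho^{(B)}_{B'}-\rho_{B'}\|\le C\delta$. This controls a typical $B'$, but not the change $d_B=\rho^{(B)}_B-\rho_B$ in the newly perturbed block itself. Combined with \eqref{eq:gram}, it gives
\begin{equation}\label{eq:orth}
\av_{B'}\E|\langle d_B,\rho_{B'}\rangle|\le C\delta,\qquad\E\|d_B\|^2\le C\delta+2\,\E|\langle d_B,\rho_B\rangle| .
\end{equation}

We bound the last term by using the fact that all profiles lie close to a space of small dimension. Let $\Sigma$ be the nonnegative operator $x\mapsto\av_{B'}\langle\rho_{B'},x\rangle\rho_{B'}$, which depends on $S$. Since $\|\rho_{B'}\|\le1$ and $\|d_B\|\le2$, the first inequality in \eqref{eq:orth} implies $\E\langle d_B,(\Sigma+\delta)d_B\rangle\le C\delta$.

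Let $p$ be the power of two in $[\delta^{-1/2},2\delta^{-1/2})$. It divides $N$. Let $\Pi$ be the orthogonal projection on the sequences that are constant on each of $p$ consecutive intervals of equal length. By \eqref{eq:slow}, $\E\|\rho_B-\Pi\rho_B\|^2\le1/p$. We bound $\Sigma(\Sigma+\delta)^{-1}$ by $1$ on the range of $\Pi$ and by $\Sigma/\delta$ on its complement, and obtain
\[
\av_B\E\langle\rho_B,(\Sigma+\delta)^{-1}\rho_B\rangle=\E\tr\big[\Sigma(\Sigma+\delta)^{-1}\big]\le p+\frac1{p\delta}\le3\delta^{-1/2}.
\]
The Cauchy-Schwarz inequality now gives $\av_B\E|\langle d_B,\rho_B\rangle|\le C\delta^{1/4}$. By \eqref{eq:orth}, $\av_B\E\|d_B\|^2\le C\delta^{1/4}$.

Finally, $\rho_A=\av_B\rho_B$. The difference in the statement is therefore $|\av_B\E\langle e,d_B\rangle|\le C\delta^{1/8}=C|A|^{-\zeta}$.
\end{proof}

The exponent $\zeta$ is small, but Theorem \ref{thm:finite} lets us start from blocks of size $\beta^P$ with $P$ as large as we wish. This is enough to join the two recursions.

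\begin{proof}[Proof of Theorem \ref{thm:main}]
Throughout, $\beta$ is large in terms of $\sigma,a,V,h_0$.

\emph{Choice of scales.} Let $n_*=\lceil3\zeta^{-1}\log_2\beta\rceil$ and $n>2n_*$. Put $n_0=n$ and $n_{j+1}=\lceil(1-\kappa/4)n_j\rceil$, and stop at the first index $j_*$ with $n_{j_*}\le2n_*$. Then $n_{j_*}\ge n_*$, and $\kappa n_j/8\le n_j-n_{j+1}\le\kappa n_j/4$ for $j<j_*$. For a block $A$ of level $n_j$, let $\cP(A)$ consist of the blocks of levels $n_0,\dots,n_j$ that contain $A$. Let $\cG_j$ be the mean of $\cG(\cP(A),A)$ over the blocks of level $n_j$. Theorem \ref{thm:cons} gives
\begin{equation}\label{eq:tele}
|\cG_0-\cG_{j_*}|\le C\sum_{j<j_*}2^{-\zeta n_j}\le C\beta^{-3}.
\end{equation}

\emph{The smallest scale.} Let $W$ range over the blocks of level $n_{j_*}$, so that $\beta\le|W|\le\beta^{7/\zeta}$. In any perturbed model, the probability that a pair $B$ is marked is $1-\E[\hS_B\cdot\Gamma_B\hS_B]$. By \eqref{eq:stabG}, when a block $A$ is added to $\cP$, the absolute change in this probability, averaged over the pairs of $A$, is at most
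\[
C\beta^{-1}(s_A/|A|)^{1/2}=C\beta^{-1}|A|^{-\sigma/2}.
\]
Add the blocks of $\cP(W)$ one at a time, starting from the largest. The total absolute change, averaged over $W$ and over the pairs of $W$, is at most $C\beta^{-1}2^{-\sigma n_*/2}$. By Lemma \ref{lem:field}(a) and Markov's inequality, for at least half of the blocks $W$ the weighted model associated with $\cP(W)$ satisfies the hypothesis of Theorem \ref{thm:finite}. For these blocks, $\E|C_W|^2\ge c_2^2\beta^{-2}$.

Now $|C_W|^2$ is the Gibbs mean square of $R_W$ after it has been centered in each of the two replicas. This centering is an orthogonal projection, and it annihilates functions of $S^1$ alone. Taking the function $\bar\rho_W=\av_k\rho_W(k)$, and using Lemma \ref{lem:sync}, \eqref{eq:slow} and \eqref{eq:G}, we find
\[
\E|C_W|^2\le\nu_{\cP(W)}\big((R_W-\bar\rho_W)^2\big)\le Cs_W^{-1/6}+2\,\cG(\cP(W),W).
\]
Here $s_W^{-1/6}\le\beta^{-3}$. Since $\cG\ge0$ for the other blocks, $\cG_{j_*}\ge\frac14c_2^2\beta^{-2}-C\beta^{-3}$. By \eqref{eq:tele}, for large $\beta$ and all $n>2n_*$,
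\begin{equation}\label{eq:top}
\cG_0\ge\tfrac18c_2^2\,\beta^{-2}.
\end{equation}

\emph{Removal of the last perturbation.} Fix $\beta$ and $h$, and let $n\to\infty$. Let $A$ be the whole system, $\nu=\nu_\emptyset$ and $\nu'=\nu_{\{A\}}$. We have $b_A\to\infty$ and $s_A/b_A\to0$.

The standard Gaussian variable $N^{-1}\sum_{i,j}J^A_{ij}$ multiplies $\sqrt{b_A}\,\mg(S)^2$ in \eqref{eq:U}. Integrating it by parts against $\Omega(\mg^2)$ shows that, in any weighted model, the mean thermal variance of $\mg^2$ is at most $b_A^{-1/2}$. Under both $\nu$ and $\nu'$ each replica has law $\pi$, so by Lemma \ref{lem:field}(b) its magnetization exceeds $\mu$ with probability tending to one. Consequently
\begin{equation}\label{eq:mm}
\mg(S^1)-\mg(S^2)\to0\quad\text{in probability under $\nu$ and under $\nu'$.}
\end{equation}

Let $\bar R(S)=\nu(R_{12}|S^1=S)$ and $\vartheta(S)=\bar R(S)/\max(\mg(S),\mu)$, and put
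\[
Y=R_{12}-\vartheta(S^1)\,\mg(S^2).
\]
This is the scalar product of $\hS^2_A$ with a vector that depends only on $S^1$ and has norm at most $1+1/\mu$. By \eqref{eq:stabG}, $\nu(Y^2)=\nu'(Y^2)+o(1)$. By \eqref{eq:mm}, $Y-(R_{12}-\bar R(S^1))$ tends to zero in $L^2$ under both laws. Since $|e_k|\le1$, $\av_ke_k=0$, and $k$ is independent of $S^1$,
\begin{equation}\label{eq:cond}
\begin{aligned}
\nu\big((R_{12}-\bar R(S^1))^2\big)&=\nu'\big((R_{12}-\bar R(S^1))^2\big)+o(1)\\
&\ge\big[\nu'\big(e_k(R_{12}-\bar R(S^1))\big)\big]^2+o(1)=\cG_0^2+o(1).
\end{aligned}
\end{equation}

It remains to see that these fluctuations are thermal. Apply Lemma \ref{lem:GG} to the original model, where $\omega$ is deterministic, with $r=1$, $r'=2$, $u=S^1/N$ and $u'=(1,\dots,1)/N$. Then $Y^\ell=R_{1\ell}\,\mg(S^\ell)$ and $\E[\Delta^2]\le1/b_A$. By \eqref{eq:mm} we may replace each $\mg(S^\ell)$ with $\mg(S^1)$, and by Lemma \ref{lem:field}(b) we may divide by it. Hence
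\[
2\,\E[R_{13}|S^1,S^2]-\bar R(S^1)-R_{12}\to0
\]
in probability, and therefore in $L^2$. Multiplying by $R_{12}$ and averaging gives
\[
\E[R_{12}^2]-\E[R_{12}R_{13}]=\tfrac12\,\nu\big((R_{12}-\bar R(S^1))^2\big)+o(1).
\]
By Jensen's inequality $\Omega(R_{12}R_{13})\ge\Omega(R_{12})^2$, so the left-hand side is at most $\cV_n$. Equations \eqref{eq:top} and \eqref{eq:cond} now give $\liminf_n\cV_n\ge c_2^4\,\beta^{-4}/128$.
\end{proof}

\section{Conclusions and Outlook}

We have shown that the HEA and the power-law spin glasses of Definition \ref{def:model}, with centered Gaussian couplings and $1/2<\sigma<1$, have a transition in every nonzero uniform field. The thermal fluctuations of the overlap vanish in the thermodynamic limit at high temperature, and they persist at low temperature. This answers the question of \cite{FPR} for volumes that are powers of two. It also shows that, in a uniform field, the low-temperature fluctuations of the overlap in the model of \cite{CBG} are not confined to small blocks.

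Several questions remain. Our lower bound is of order $\beta^{-4}$, whereas in a centered Gaussian field the true order is $\beta^{-1}$ \cite{FPR}, and we expect the same here. We have no result at intermediate temperatures, so we neither locate the transition nor show that it is unique. Finally, both recursions need many weak couplings between distant blocks, and they give no information on nearest-neighbor models.

\begin{thebibliography}{99}

\bibitem{AT} J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington-Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11:983, 1978.

\bibitem{Parisi} G. Parisi. Order parameter for spin-glasses. \emph{Phys. Rev. Lett.} 50:1946, 1983.

\bibitem{Guerra} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Commun. Math. Phys.} 233:1, 2003.

\bibitem{Talagrand} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163:221, 2006.

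\bibitem{Toninelli} F. L. Toninelli. About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60:764, 2002.

\bibitem{FH} D. S. Fisher and D. A. Huse. Ordered phase of short-range Ising spin-glasses. \emph{Phys. Rev. Lett.} 56:1601, 1986.

\bibitem{KAS} G. Kotliar, P. W. Anderson and D. L. Stein. One-dimensional spin-glass model with long-range random interactions. \emph{Phys. Rev. B} 27:602, 1983.

\bibitem{FJP} S. Franz, T. J\"org and G. Parisi. Overlap interfaces in hierarchical spin-glass models. \emph{J. Stat. Mech.} P02002, 2009.

\bibitem{Dyson} F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. \emph{Commun. Math. Phys.} 12:91, 1969.

\bibitem{CBG} M. Castellana, A. Barra and F. Guerra. Free-energy bounds for hierarchical spin models. arXiv:1312.2528.

\bibitem{OneD} Phase transitions in 1D spin glass models with power law interactions with and without a random field. arXiv:2612.43423.

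\bibitem{FPR} S. Franz, G. Parisi and F. Ricci-Tersenghi. Replica symmetry breaking in long-range spin glasses: the Dyson hierarchical model and the one-dimensional ring, with and without a random field. arXiv:2612.47081.

\bibitem{BM} J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

\bibitem{Ruelle} D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Commun. Math. Phys.} 108:225, 1987.

\bibitem{Panchenko} D. Panchenko. The free energy in a multi-species Sherrington-Kirkpatrick model. \emph{Ann. Probab.} 43:3494, 2015.

\bibitem{Mourrat} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2:281, 2021.

\bibitem{Large} The Edwards-Anderson model in large dimension. arXiv:2612.39737.

\bibitem{Local} The local overlap law for the Edwards-Anderson model in high dimension. arXiv:2612.47098.

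\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366, 1976.

\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31:9149, 1998.

\bibitem{Leonard} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34:1533, 2014.

\bibitem{TalagrandBook} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, volume II. Springer, 2011.

\end{thebibliography}

\end{document}
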